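\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbb I}

\title{The Regret--Inference Frontier of Design-Based Bandits\\ for Every Network and Every Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit experiment on a network must earn reward and estimate causal effects with the same assignments. The known Pareto frontiers for this problem treat joint assignments as unrelated arms, so they do not say how the network affects the trade-off. We answer this question. Under neighborhood interference on any network of $N$ units, the smallest error with which an average direct, spillover or global effect can be estimated at regret $R$ is, up to absolute constants,
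\[
\frac1{\sqrt R}\cdot\frac1N\sum_{i=1}^N\sqrt{\frac{b_i}{N}},
\]
where $b_i$ is the number of units within two hops of unit $i$. This holds from twice the minimax regret up to an explicit, network-dependent fraction of the horizon $T$. The rate is attained by a wrapper around any near-minimax bandit algorithm. The wrapper also gives a nonasymptotic confidence sequence of optimal width, including its iterated logarithm. For an arbitrary finite model of interference and an arbitrary estimand, we show that the frontier equals a two-point modulus of continuity, up to absolute constants and an additive $T^{-1/2}$.
\end{abstract}

\section{Introduction}

In multi-armed bandits with network interference (MABNI), a learner repeatedly assigns treatments to $N$ units, and the outcome of each unit may depend on the treatments of others. The learner usually has three objectives: (i) small cumulative regret, (ii) inference that is valid at all times, and (iii) an accurate final estimate of causal effects. They conflict, because a causal contrast involves assignments that a low-regret policy seldom uses.

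Wang et al.~\cite{wang} studied all three in the design-based setting, where the potential outcomes are an arbitrary fixed sequence. Following~\cite{zhang}, they reduce MABNI to an ordinary bandit over a set $\mathcal U_{\mathcal E}$ of exposure super arms, and find that the error $e$ and regret $R$ obey $e\sqrt R=\tilde\Theta(\sqrt{|\mathcal U_{\mathcal E}|})$. The set $\mathcal U_{\mathcal E}$ can be exponentially large in the number of clusters. Their outcomes are not constrained by the network, and their algorithm uses only the average outcome of each round. This leaves the basic question open. \emph{If interference does follow a network, or any other known structure, what is the trade-off?} Our contributions are as follows.

\begin{itemize}
\item We determine the frontier under neighborhood interference on every network, in closed form and up to absolute constants (Theorem~\ref{thm:network}). It is governed by the sizes of two-hop neighborhoods. On bounded-degree networks $e\sqrt R\asymp N^{-1/2}$, even when every joint assignment is a competitor. Inference therefore becomes cheaper as the network grows.
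\item We characterize the frontier for every finite interference model, with constants that do not depend on the model (Theorem~\ref{thm:general}). Above the sampling level $T^{-1/2}$, the two-point lower bound used in this literature is always tight for a single estimand, and is tight up to $\log J$ for $J$ estimands.
\item We give an algorithm, \texttt{Overwrite-CS}, that attains the network frontier with an arbitrary bandit algorithm as a black box. Its confidence sequence (CS) is nonasymptotic and needs no variance growth assumption. Its width is optimal in the network, the regret, the confidence level and the iterated logarithm (Theorems~\ref{thm:cslower}, \ref{thm:cs} and~\ref{thm:alg}).
\item We show that $e\sqrt R$ need not be constant along the frontier. Decaying spatial interference changes the exponent, and on some networks a constant factor in regret buys a polynomial factor in accuracy (Section~\ref{sec:examples}).
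\end{itemize}

\begin{table}[t]
\centering\small
\caption{Comparison with the closest work.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Paper & Regret & Continual inference & Matching trade-off & Outcomes follow the graph\\
\midrule
Simchi-Levi and Wang \cite{simchi} & \checkmark & $\times$ & \checkmark & $\times$\\
Liang and Bojinov \cite{liang} & \checkmark & asymptotic & $\times$ & $\times$\\
Wang et al.\ \cite{wang} & \checkmark & asymptotic & \checkmark & $\times$\\
Jamshidi et al.\ \cite{jamshidi} & \checkmark & $\times$ & $\times$ & \checkmark\\
Kandiros et al.\ \cite{cgd,khs} & $\times$ & $\times$ & $\times$ & \checkmark\\
This paper & \checkmark & nonasymptotic & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:pareto} states the frontiers, Section~\ref{sec:alg} presents the CS and the algorithm, and Section~\ref{sec:examples} works out examples. Complete proofs are in the Appendix.

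\section{Related Work}\label{sec:related}

\paragraph{Experiments under network interference.}
Regret bounds for MABNI appear in~\cite{agarwal,jia,jamshidi}, without an inference objective. For a single round with no regret constraint, the Conflict Graph Design of Kandiros et al.~\cite{cgd} has variance $O(\lambda/N)$, where $\lambda$ is the top eigenvalue of a conflict graph. We borrow their scheme of proposing exposures and resolving conflicts by priority, together with their modified Horvitz--Thompson estimator. The proposal probabilities and the coupling with a bandit algorithm are new. Minimax bounds for the single-round problem are given in~\cite{khs,karwa}. The bounds of~\cite{khs} do not match on all graphs, and their authors conjecture that sharper ones are computationally hard to obtain. We find that the problem has a simple answer once the regret constraint binds.

\paragraph{Trade-off between inference and regret.}
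Simchi-Levi and Wang~\cite{simchi} found the law $e\sqrt R\asymp1$ for stochastic bandits, and~\cite{zhang,wang} carried it to exposure super arms. Two recent preprints refine it for linear functions of the means of a stochastic multi-armed bandit~\cite{geom} and for regularized regret~\cite{three}. Liang and Bojinov~\cite{liang} mix a bandit algorithm with uniform sampling to obtain asymptotic confidence sequences, and \cite{wang} applies that mixture to whole rounds. Our wrapper explores a small part of the network in every round. Our CS uses the standard union bound over epochs~\cite{howard}, and our iterated-logarithm lower bound adapts the argument of Farrell~\cite{farrell}.

\paragraph{Tightness of two-point bounds.}
Without actions or regret, moduli of continuity determine the minimax error for linear functionals~\cite{donoho,juditsky,pw}. Theorem~\ref{thm:general} extends this principle to adaptive experiments with a regret constraint. Its proof uses the duality idea of those papers, exploration by optimization~\cite{exo,foster,chen}, and a price update of the kind used for bandits with knapsacks~\cite{bwk}. The general theories of~\cite{foster,chen} treat regret and final risk separately, and their upper and lower bounds differ by factors such as the logarithm of the number of decisions. In MABNI that logarithm is of order $N$. Our bounds have no such factor. Table~\ref{tab} summarizes the comparison.

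\section{Preliminaries}\label{sec:prelim}

\subsection{Basic framework}

There are $N$ units and a set $\K=\{0,\dots,K-1\}$ of arms. A \emph{super arm} $a\in\K^N$ assigns an arm to each unit. The learner plays from a set $\A\subseteq\K^N$ and competes with a benchmark set $\A_0\subseteq\A$. A \emph{schedule} $y$ specifies an outcome $y_i(a)\in[0,1]$ for each unit and super arm. Its reward is $r(a,y)=\frac1N\sum_iy_i(a)$.

An \emph{interference model} is a known set $\Y$ of schedules. An \emph{instance} is a sequence $\nu=(y_1,y_2,\dots)$ in $\Y$, fixed in advance. In round $t$ the policy $\pi$ draws $A_t\in\A$ and observes $(y_{t,i}(A_t))_{i\le N}$. An \emph{estimand} is a function $\tau:\Y\to\mathbb R$, and the target at time $t$ is $\bar\tau_t=\frac1t\sum_{s\le t}\tau(y_s)$. The letters $c,C$ and the symbol $\asymp$ refer to positive absolute constants unless stated otherwise.

\subsection{Neighborhood interference}

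A network is a family of sets $N_i\subseteq[N]$ with $i\in N_i$; it may be directed. Under \emph{neighborhood interference}, $\A=\K^N$, and $\Y$ consists of all schedules in which $y_i(a)$ depends only on the exposure $a_{N_i}$. We write $y_i(s)$ for $s\in\K^{N_i}$. Put
\[
B_i=\{j:N_j\cap N_i\ne\emptyset\},\qquad b_i=|B_i|.
\]
In an undirected graph, $B_i$ is the ball of radius two around $i$. Let $\mathsf B$ be the symmetric matrix with entries $\ind\{j\in B_i\}$, and let $\lambda\in[1,b_{\max}]$ be its top eigenvalue.

A \emph{linear estimand} and its weights are
\[
\tau(y)=\sum_i\sum_{s\in\K^{N_i}}c_{i,s}\,y_i(s),\qquad w_i=\sum_s|c_{i,s}|.
\]
An \emph{average effect} is $\frac1N\sum_i(y_i(s_i)-y_i(s_i'))$ with $s_i\ne s'_i$, so $w_i=2/N$. Global, direct and spillover effects have this form. The lower bounds use the following condition, which holds whenever ``treat everyone'' and ``treat no one'' are benchmarks.

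\begin{condition}\label{cond}
The set $\A_0$ contains two super arms that differ at every unit.
\end{condition}

\subsection{Learning objectives}

\paragraph{Objective 1: Regret.} The regret and the minimax regret are
\[
\mathcal R_\nu(T,\pi)=\max_{u\in\A_0}\sum_{t\le T}r(u,y_t)-\E\sum_{t\le T}r(A_t,y_t),\qquad R^\star=\inf_\pi\sup_\nu\mathcal R_\nu(T,\pi).
\]
Our theorems do not require the value of $R^\star$. For orientation, let $M_i$ be the number of distinct exposures $u_{N_i}$ with $u\in\A_0$. Under neighborhood interference, the semi-bandit bound of~\cite{abl} gives $R^\star\le C\sqrt{T\sum_iM_i/N}$.

\paragraph{Objective 2: Continual inference.} A $(1-\varepsilon)$ CS is a sequence $\hat\tau_t\pm W_t$ such that $\bP(|\hat\tau_t-\bar\tau_t|\le W_t\text{ for all }t)\ge1-\varepsilon$ on every instance. The half-widths $W_t$ in this paper are deterministic.

\paragraph{Objective 3: Estimation error.} For estimands $\tau^1,\dots,\tau^J$, let $e_\nu=\max_k\E|\hat\tau^k_T-\bar\tau^k_T|$. The \emph{Pareto frontier} is
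\[
e^\star(R)=\inf\Big\{\sup_\nu e_\nu:\ \sup_\nu\mathcal R_\nu(T,\pi)\le R\Big\},
\]
where the infimum is over all adaptive policies and all estimators.

\section{Pareto Optimality Results}\label{sec:pareto}

\subsection{The frontier of every network}

For $Z\subseteq[N]$ and $\delta\ge0$, define
\[
\kappa_Z=\sum_iw_i\sqrt{\frac{|B_i\setminus Z|}{N}},\qquad \kappa(\delta)=\min_{|Z|\le\delta N}\kappa_Z .
\]
Imposing an exposure on unit $i$ can disturb the units of $B_i$. A learner who may lose $\delta$ per round can afford to disturb a fixed set $Z$ of $\delta N$ units in every round, and then pays only for $B_i\setminus Z$.

\begin{theorem}[Every network]\label{thm:network}
Assume neighborhood interference and Condition~\ref{cond}. For every linear estimand and every $R\ge\max\{1,2R^\star\}$,
\begin{equation}\label{eq:main}
c\,\frac{\kappa(4000R/T)}{\sqrt R}\ \le\ e^\star(R)\ \le\ 8\,\frac{\kappa(R/(8T))}{\sqrt R}+5\|w\|_2\sqrt{\frac\lambda T}.
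\end{equation}
If the estimand is an average effect and also $R\le Tb_{\min}/(8000\,b_{\max})$, then
\begin{equation}\label{eq:closed}
e^\star(R)\,\sqrt R\ \asymp\ \frac1N\sum_{i=1}^N\sqrt{\frac{b_i}N}.
\end{equation}
\end{theorem}

The right side of \eqref{eq:closed} equals $1$ on the complete graph, which is the law of~\cite{simchi,wang} for a fixed number of arms. It equals $N^{-1/2}$ without interference. Degrees alone do not determine it. Among $d$-regular graphs it is of order $\sqrt{d/N}$ for disjoint cliques and $d/\sqrt N$ for graphs of girth at least five.

The last term of \eqref{eq:main} is the error of $T$ unconstrained repetitions of the Conflict Graph Design. It matters only when the budget is a sizeable fraction of $T$, where the problem merges with the one studied in~\cite{khs}. We do not claim that this term is sharp.

The same quantity $\kappa$ limits continual inference.

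\begin{theorem}[Limits of inference]\label{thm:cslower}
Assume neighborhood interference and Condition~\ref{cond}, and fix a linear estimand.

(i) Let $1\le\ell\le R$. For every policy with worst-case regret at most $R$ and every estimator, some instance has
\[
\bP\Big(|\hat\tau_T-\bar\tau_T|\ge\frac{\kappa(4000R/T)}{204}\sqrt{\frac\ell R}\Big)\ge\frac{e^{-\ell}}8 .
\]

(ii) Suppose a policy has worst-case regret at most $R_t=At^{1-\alpha}$ at every horizon $t$, where $A>0$ and $0<\alpha<1$. Then every CS with $\varepsilon\le1/4$ satisfies
$\limsup_tW_t\sqrt{R_t/\log\log t}\ge\kappa(0)/300$.
\end{theorem}

\paragraph{Sketch of proof.}
We make one super arm optimal for every unit, so the learner can displace only $O(NR)$ units from their optimal exposure in total. Each unit carries a fresh latent Gaussian with mean $\theta$ in every round. The outcome of an exposure is a bounded function of a normalized sum of the latent variables of the units that \emph{must} be displaced to produce it. However the learner overlaps its experiments, it sees at most one latent variable per displaced unit. It therefore cannot detect $\theta\approx(NR)^{-1/2}$. A normalized sum of $b_i$ variables shifts by $\theta\sqrt{b_i}$, which gives \eqref{eq:closed}. The realized target also fluctuates, and a duality argument spreads the weights of the sums so that the shift dominates. The set $Z$ arises from that duality.

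\subsection{The frontier of every interference model}

Now let $\Y$ be any finite set of schedules, for example any model whose outcomes are recorded to finite precision. Let $\A_0=\A$ be arbitrary. The feedback may be any function $O(a,y)$ that, together with $a$, determines $r(a,y)$. The estimands $\tau^1,\dots,\tau^J:\Y\to[-1,1]$ are arbitrary. This covers general exposure mappings, decaying or monotone spillovers, unknown networks and aggregate feedback.

For a distribution $P$ on $\Y$, write $r(a,P)$ and $\tau^k(P)$ for expectations, $P_a$ for the law of $O(a,y)$, and $\Delta_P(a)=\max_ur(u,P)-r(a,P)$. Define
\begin{equation}\label{eq:omega}
\omega(R)=\sup\Big\{\sum_k\phi_k|\tau^k(Q^k)-\tau^k(P)|:\ \sum_k\phi_k\KL(P_a\|Q^k_a)\le\frac1T+\frac{\Delta_P(a)}R\ \text{ for all }a\in\A\Big\},
\end{equation}
where $P,Q^1,\dots,Q^J$ range over distributions on $\Y$ and $\phi$ over probability vectors. For $J=1$, this is the largest difference in effect between two environments that no super arm can tell apart either quickly or cheaply.

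\begin{theorem}[Every model]\label{thm:general}
For every $R\ge4R^\star+10\sqrt T$,
\[
\frac{\omega(R)}{33}-\frac1{\sqrt T}\ \le\ e^\star(R)\ \le\ C\log(2J)\Big(\omega(R)+\frac1{\sqrt T}\Big).
\]
\end{theorem}

\paragraph{Sketch of proof.}
The lower bound is Le Cam's method. For the upper bound we consider a one-round game whose loss is bias plus variance plus a price times the reward given up. From any good strategy of the adversary we construct a feasible point of \eqref{eq:omega} with value above $\omega(R)$. By the minimax theorem, the learner has a good strategy. It plays this strategy in half of the rounds and a minimax-regret policy in the others, and it learns the price by gradient ascent.

The constants do not depend on $N$, $\A$ or $\Y$. The algorithm behind this theorem is not efficient in general. Under neighborhood interference, Theorem~\ref{thm:network} also resolves errors far below $T^{-1/2}$, and it does so with the simple algorithm that follows.

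\section{Confidence Sequence and Main Algorithm}\label{sec:alg}

This section assumes neighborhood interference.

\subsection{The overwrite design and its CS}

Every principal submatrix of $\mathsf B$ has average row sum at most $\lambda$. Place a unit of smallest row sum last, delete it, and repeat. This numbers the units so that each $B_i$ contains at most $\lambda-1$ units $j<i$.

The design takes weights $w_i\ge0$ and distributions $\rho_i$ on $\K^{N_i}$. We say that it \emph{covers} a linear estimand if $\sum_sc_{i,s}^2/\rho_i(s)\le w_i^2$ for all $i$, with $0/0=0$. For a single estimand the \emph{default choice} is $w_i=\sum_s|c_{i,s}|$ and $\rho_i(s)=|c_{i,s}|/w_i$. The design also takes nonincreasing rates $\delta_t>0$ and a set $Z$ with $|Z|\le\delta_tN$ for all $t$.

\begin{definition}[Overwrite design]\label{def:design}
In round $t$, each unit $i$ independently \emph{proposes} an exposure $S_{t,i}\sim\rho_i$ with probability
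\[
p_{t,i}=\frac{w_i}{2\lambda w_i+\kappa_Z\,\delta_t^{-1}\sqrt{|B_i\setminus Z|/N}}\qquad(p_{t,i}=0\text{ if }w_i=0).
\]
Its proposal is \emph{accepted} if no $j<i$ in $B_i$ proposes. Accepted units have disjoint neighborhoods. For a super arm $a$, let $\psi_t(a)$ be $a$ with $a_{N_i}$ replaced by $S_{t,i}$ for every accepted $i$.
\end{definition}

Since $p_{t,j}\le1/(2\lambda)$, unit $i$ is accepted with probability $\bar p_{t,i}=p_{t,i}\prod_{j\in B_i,\,j<i}(1-p_{t,j})\ge p_{t,i}/2$. Playing $\psi_t(a)$, for any $a$, reveals
\begin{equation}\label{eq:est}
X_t=\sum_{i\text{ accepted}}\frac{c_{i,S_{t,i}}\;y_{t,i}(S_{t,i})}{\bar p_{t,i}\,\rho_i(S_{t,i})},\qquad\text{and we set}\qquad\hat\tau_t=\frac1t\sum_{s\le t}X_s .
\end{equation}
Put $v_t=8\kappa_Z^2/\delta_t+20\lambda\|w\|_2^2$ and $m_t=2\kappa_Z/\delta_t+6b_{\max}\|w\|_\infty$.

\begin{theorem}[Nonasymptotic CS]\label{thm:cs}
Use the default choice. Given $t$, let $k=\lceil\log_2t\rceil$, $n=2^k$ and $\ell_t=\log\big(2(k+1)(k+2)/\varepsilon\big)$. Then $\hat\tau_t\pm W_t$ is a $(1-\varepsilon)$ CS, where
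\[
W_t=\frac1t\Big(2\sqrt{\ell_t\textstyle\sum_{s\le n}v_s}+m_n\ell_t\Big).
\]
\end{theorem}

\subsection{Main algorithm}

\begin{algorithm}[h]
\caption{\texttt{Overwrite-CS}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a bandit algorithm \texttt{ALG} and the parameters of Definition~\ref{def:design}
\FOR{$t=1,2,\dots$}
\STATE Ask \texttt{ALG} for a super arm $\tilde A_t$
\STATE Draw $\psi_t$ independently and play $A_t=\psi_t(\tilde A_t)$
\STATE Give the observed outcomes to \texttt{ALG} as the outcomes of $\tilde A_t$
\STATE Report $\hat\tau_t\pm W_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The base algorithm is never told that its choice was changed. An overwritten instance is again a valid instance, so \texttt{ALG} keeps its guarantee and needs no robustness property.

\begin{theorem}\label{thm:alg}
\texttt{Overwrite-CS} has the following properties.

(i) \textbf{(Estimation error)} For every covered estimand, $\hat\tau_T$ is unbiased and $\E(\hat\tau_T-\bar\tau_T)^2\le T^{-2}\sum_{t\le T}v_t$.

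(ii) \textbf{(Regret)} At every horizon $T$, its worst-case regret exceeds that of \texttt{ALG} by at most $2\sum_{t\le T}\delta_t$.

(iii) \textbf{(Pareto optimality)} Let $R_t=At^{1-\alpha}$ with $0<\alpha\le1/2$, and suppose \texttt{ALG} has worst-case regret at most $R_t$ at every $t$. Take the default choice, $Z=\emptyset$ and $\delta_t=R_t/t$. Then the regret is at most $5R_t$ at every $t$, and $W_t\le C\kappa(0)\sqrt{\ell_t/R_t}$ for all large $t$. For an average effect, the bound on $W_t$ holds whenever $\ell_t\le R_t\le t\,b_{\min}/b_{\max}$.
\end{theorem}

Since $\ell_t$ is of order $\log(1/\varepsilon)+\log\log t$, part (iii) matches both parts of Theorem~\ref{thm:cslower}. One algorithm thus attains the optimal trade-off among Objectives 1--3.

\section{Examples}\label{sec:examples}

\paragraph{All pairs of super arms.}
Objective 3 of~\cite{wang} concerns all contrasts $r(u,y)-r(u',y)$ with $u,u'\in\A_0$. They are all covered if $\rho_i$ is uniform on the $M_i$ benchmark exposures and $w_i=\sqrt{2M_i}/N$. Theorem~\ref{thm:alg} with $Z=\emptyset$ and $\delta_t=R/(8T)$ gives, for $R\ge\max\{1,2R^\star\}$,
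\[
e^\star(R)\le\frac C{N}\sum_i\sqrt{\frac{M_ib_i}{NR}}+\frac CN\sqrt{\frac{\lambda\sum_iM_i}{T}}.
\]
In a graph of maximum degree $d$ we have $M_i\le K^{d+1}$ and $b_i\le d^2+1$. For fixed $d$ and $K$, combining this with \eqref{eq:closed} shows that $e^\star(R)\sqrt R$ is of order $N^{-1/2}$ throughout the range of \eqref{eq:closed}. This holds even for $\A_0=\K^N$, where treating the super arms as unrelated gives $K^{N/2}$.

\paragraph{A frontier with a cliff.}
Take $n$ hubs. Join each hub to $n$ leaves of its own and to all of $n^{3/2}$ shared units, so $N\asymp n^2$. Consider the global effect with $\A_0=\{\mathbf0,\mathbf1\}$ and $T$ large.

Every $B_i$ contains all the shared units. Hence $\kappa_Z\ge cN^{-1/8}$ when $|Z|\le n^{3/2}/2$. If $Z$ consists of the hubs and the shared units, then $\kappa_Z\le CN^{-1/4}$. Outside the rows and columns of the shared units, $\mathsf B$ has row sums $O(n)$, so $\lambda\le2\sqrt{n^{3/2}N}+O(n)=O(N^{7/8})$. By \eqref{eq:main}, there are absolute constants $c_1<C_1$ with
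\[
e^\star(c_1TN^{-1/4})\ge cT^{-1/2},\qquad e^\star(C_1TN^{-1/4})\le CN^{-1/16}\,T^{-1/2}.
\]
The error falls polynomially as soon as the learner can afford to disturb the shared units in every round.

\paragraph{Decaying spatial interference.}
Place the units on the grid $\{1,\dots,n\}^D$ with the sup-distance. Let $d_i(a,a')$ be the distance from $i$ to the nearest unit at which $a$ and $a'$ differ. In the spirit of Leung~\cite{leung}, let $\Y$ consist of the schedules with $|y_i(a)-y_i(a')|\le(1+d_i(a,a'))^{-\gamma}$, where $\gamma>D$.

\begin{theorem}\label{thm:spatial}
Let $\A=\K^N$, $\mathbf0\in\A_0$ and $\tau(y)=r(\mathbf1,y)-r(\mathbf0,y)$. For $\max\{1,2R^\star\}\le R\le T$, up to constants depending only on $\gamma$ and $D$,
\[
e^\star(R)\asymp\min\big\{R^{-1/2},\ (NR)^{-\gamma/(2\gamma+D)}\big\}.
\]
\end{theorem}

The exponent comes from the same bias--variance balance as Leung's rate for one-round cluster designs, with $NR$ in place of $N$. Here the lower bound holds for all adaptive policies and all estimators.

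\appendix

\section{Proofs of Theorems~\ref{thm:cs} and~\ref{thm:alg}}

Both proofs rest on the following lemma. Fix a round and drop the index $t$ from $p$, $\bar p$, $S$, $X$ and $y$. Let $U_j=S_j$ if unit $j$ proposes and $U_j=\emptyset$ otherwise. Let $\E_j$ denote expectation given $U_1,\dots,U_j$.

\begin{lemma}\label{lem:round}
For a covered estimand, $X-\tau(y)=\sum_j(V_j-\E_{j-1}V_j)$, where $V_j$ is a function of $U_1,\dots,U_j$ and $\sum_j\E_{j-1}V_j^2\le v_t$. With the default choice, also $|V_j|\le m_t$.
\end{lemma}

\begin{proof}
Unit $i$ is accepted with exposure $s$ with probability $\bar p_i\rho_i(s)$, so $\E X=\tau(y)$. Write $\E_jX=F_j(U_1,\dots,U_j)$ and set
\[
V_j=F_j(U_1,\dots,U_j)-F_j(U_1,\dots,U_{j-1},\emptyset).
\]
Then $V_j-\E_{j-1}V_j=\E_jX-\E_{j-1}X$, and $V_j=0$ unless $j$ proposes.

A proposal by $j$ affects only the term of $j$ in \eqref{eq:est} and the terms of units $i>j$ in $B_j$. The conditional mean of such a term $i$ is zero if $j$ proposes. Otherwise its absolute value is at most $(p_i/\bar p_i)\sum_s|c_{i,s}|\le2w_i$, by Cauchy--Schwarz and the covering condition. Hence
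\[
|V_j|\le\ind\{j\text{ proposes}\}\Big(\frac{2|c_{j,S_j}|}{p_j\rho_j(S_j)}+2(\mathsf Bw)_j\Big),\qquad
\E_{j-1}V_j^2\le\frac{8w_j^2}{p_j}+8p_j(\mathsf Bw)_j^2 ,
\]
where units with $w_j=0$ contribute nothing. By the definition of $p_j$,
\[
\sum_j\frac{w_j^2}{p_j}=2\lambda\|w\|_2^2+\frac{\kappa_Z^2}{\delta_t},\qquad
\sum_jp_j(\mathsf Bw)_j^2\le\frac{\lambda^2\|w\|_2^2}{2\lambda}.
\]
These give the bound $v_t$. With the default choice,
$|V_j|\le2w_j/p_j+2(\mathsf Bw)_j\le4\lambda w_j+2\kappa_Z/\delta_t+2b_{\max}\|w\|_\infty\le m_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
The variable $X_t$ does not depend on $\tilde A_t$, so the $X_t$ are independent. Fix $k\ge0$. Let $n=2^k$, $\ell=\log(2(k+1)(k+2)/\varepsilon)$, $V=\sum_{s\le n}v_s$ and $\eta=\min\{1/m_n,\sqrt{\ell/V}\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma~\ref{lem:round} gives
\[
\E\exp\big(\pm\eta(X_s-\tau(y_s))\big)\le e^{\eta^2v_s}\qquad(s\le n).
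\]
By Ville's inequality for nonnegative supermartingales, with probability at least $1-2e^{-\ell}$,
\[
t\,|\hat\tau_t-\bar\tau_t|\le\eta V+\ell/\eta\le2\sqrt{V\ell}+m_n\ell\qquad\text{for all }t\le n.
\]
The failure probabilities sum to $\sum_{k\ge0}\varepsilon/((k+1)(k+2))=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Claim (i) follows from Lemma~\ref{lem:round} and the independence of the $X_t$.

For claim (ii), condition on all the maps $\psi_t$. The $j$th coordinate of $\psi_t(a)$ is either $a_j$ or a constant. So $\tilde y_t(a)=y_t(\psi_t(a))$ is a schedule in $\Y$, and \texttt{ALG} runs on the fixed instance $(\tilde y_t)$. Let $R_0$ be its worst-case regret. For every $u\in\A_0$,
\begin{equation}\label{eq:wrap}
\E\sum_tr(A_t,y_t)\ge\E\sum_tr(\psi_t(u),y_t)-R_0 .
\end{equation}
The outcomes of a unit $z$ under $u$ and $\psi_t(u)$ can differ only if $z\in B_i$ for an accepted $i$. The expected fraction of such units is at most
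$|Z|/N+\sum_ip_{t,i}|B_i\setminus Z|/N\le2\delta_t$.

For claim (iii), we have $2\sum_{s\le t}As^{-\alpha}\le4R_t$. Since $n\le2t$ and $\delta_n\ge\delta_t/2$,
\[
W_t\le C\Big(\kappa(0)\sqrt{\frac{\ell_t}{R_t}}+\kappa(0)\frac{\ell_t}{R_t}+\|w\|_2\sqrt{\frac{\lambda\ell_t}t}+b_{\max}\|w\|_\infty\frac{\ell_t}t\Big).
\]
The first term dominates as $t\to\infty$. For an average effect, $\kappa(0)\ge2\sqrt{b_{\min}/N}\ge2b_{\min}/N$, $\|w\|_2=2/\sqrt N$ and $\|w\|_\infty=2/N$. The first term then dominates whenever $\ell_t\le R_t\le t\,b_{\min}/b_{\max}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:network} and~\ref{thm:cslower}}

For a super arm $u$ and a pair $v=(i,s)$ with $s\in\K^{N_i}$, define the \emph{footprint}
\[
F_u(v)=\{z:\ N_z\text{ contains some }j\in N_i\text{ with }s_j\ne u_j\}.
\]
Let $D_u(a)=\{z:a_{N_z}\ne u_{N_z}\}$ be the set of units displaced by $a$. If $a_{N_i}=s$, then $F_u(v)\subseteq D_u(a)$.

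\begin{lemma}\label{lem:flat}
For every $m>0$ there are $u\in\A_0$ and vectors $x^v\in[0,\infty)^N$, with $x^v$ supported on $F_u(v)$ and $\|x^v\|_2\le1$, such that $g=\sum_v|c_v|x^v$ satisfies
\[
\|g\|_1\ge\tfrac14\sqrt N\,\kappa(2m/N),\qquad\|g\|_2^2\le2\|g\|_1^2/m .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_u=\min_{|Z|\le m}\sum_v|c_v|\sqrt{|F_u(v)\setminus Z|}$. The super arms $u^0,u^1$ of Condition~\ref{cond} satisfy $F_{u^0}(i,s)\cup F_{u^1}(i,s)=B_i$. Taking the union of the two minimizing sets gives $\Gamma_{u^0}+\Gamma_{u^1}\ge\sqrt N\kappa(2m/N)$. Choose $u\in\{u^0,u^1\}$ with $\Gamma:=\Gamma_u\ge\frac12\sqrt N\kappa(2m/N)$.

Let $x=(x^v)$ range over the families that obey the sign, support and norm constraints. The minimax theorem gives
\begin{align*}
\max_x\sum_z\min\Big\{g_z,\frac\Gamma m\Big\}
&=\max_x\min_{\zeta\in[0,1]^N}\sum_z\Big(\zeta_zg_z+(1-\zeta_z)\frac\Gamma m\Big)\\
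&=\min_{\zeta\in[0,1]^N}\Big(\sum_v|c_v|\,\|\zeta_{F_u(v)}\|_2+\frac\Gamma m\sum_z(1-\zeta_z)\Big).
\end{align*}
Given $\zeta$, put $Z=\{z:\zeta_z<1/2\}$. If $|Z|\le m$, the first sum is at least $\Gamma/2$. Otherwise the second term is at least $\Gamma/2$. So the maximum is at least $\Gamma/2$.

Take a maximizer. For each $z$ with $g_z>\Gamma/m$, scale down the $z$th coordinates of all the $x^v$ until $g_z=\Gamma/m$. Then $\|g\|_1\ge\Gamma/2$ and $\|g\|_2^2\le(\Gamma/m)\|g\|_1\le2\|g\|_1^2/m$.
\end{proof}

\paragraph{The hard instances.}
Take $u$ and $x$ from Lemma~\ref{lem:flat}. We may assume $g\ne0$, since otherwise the bounds to be proved are trivial. Let $\Phi$ be the standard normal distribution function, and let $0\le\theta\le N^{-1/2}$. Under $\bP_\theta$, draw independent $\xi_{t,z}\sim\mathcal N(\theta,1)$ before the experiment. For $v=(i,s)$, set
\[
y_{t,i}(s)=\tfrac12\ind\{s=u_{N_i}\}+\tfrac12\Phi\big(\operatorname{sgn}(c_v)\langle x^v,\xi_t\rangle\big).
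\]
Every realization is a valid instance. We record three properties.

\emph{Information.} An undisplaced unit has an empty footprint and outcome $3/4$. A displaced unit has outcome at most $1/2$. So a policy with worst-case regret at most $R$ satisfies $\E_\theta\sum_{t\le T}|D_u(A_t)|\le4NR$ for every $\theta$. The outcomes seen in round $t$ are a fixed function of $A_t$ and $(\xi_{t,z})_{z\in D_u(A_t)}$, and $\xi_t$ is independent of $A_t$ and the past. By the chain rule and data processing, the laws of the first $T$ rounds of play satisfy
\begin{equation}\label{eq:kl}
\KL(\bP_0\|\bP_\theta)\le2\theta^2NR,\qquad\KL(\bP_\theta\|\bP_0)\le2\theta^2NR .
\end{equation}

\emph{Separation.} Up to an additive constant, $\tau(y_t)=\frac12\sum_v|c_v|\Phi(\langle x^v,\xi_t\rangle)$. We have
\[
\E_\theta\Phi(\langle x^v,\xi_t\rangle)=\Phi\Big(\theta\|x^v\|_1\big/\sqrt{1+\|x^v\|_2^2}\Big),\qquad\theta\|x^v\|_1\le1 .
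\]
Also $z/3\le\Phi(z)-\frac12\le2z/5$ on $[0,1]$. With $\tau_0=\E_0\tau(y_t)$ and $d(\theta)=\E_\theta\tau(y_t)-\tau_0$, this gives
\begin{equation}\label{eq:sep}
\theta\|g\|_1/9\le d(\theta)\le\theta\|g\|_1/5 .
\end{equation}

\emph{Fluctuation.} The derivative of $\tau(y_t)$ in $\xi_{t,z}$ lies in $[0,g_z/5]$. Gaussian concentration for Lipschitz functions and Lemma~\ref{lem:flat} give, for either sign and every $z>0$,
\begin{equation}\label{eq:fluct}
\bP_\theta\big(\pm(\bar\tau_t-\tau_0-d(\theta))\ge z\big)\le\exp\Big(-\frac{25\,t\,z^2}{2\|g\|_2^2}\Big)\le\exp\Big(-\frac{25\,m\,t\,z^2}{4\|g\|_1^2}\Big).
\end{equation}

We also use the Bretagnolle--Huber inequality~\cite{ls}, which states that $\bP(E)+\mathbb Q(E^c)\ge\frac12e^{-\KL(\bP\|\mathbb Q)}$ for every event $E$.

\begin{proof}[Proof of Theorem~\ref{thm:cslower}, claim (i)]
Take $m=2000NR/T$, $\theta=\sqrt{\ell/(2NR)}$ and $d=d(\theta)$. Let $E=\{\hat\tau_T\ge\tau_0+d/2\}$. By \eqref{eq:kl}, one of $\bP_0(E)$ and $\bP_\theta(E^c)$ is at least $e^{-\ell}/4$.

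By \eqref{eq:sep}, the exponent in \eqref{eq:fluct} at $t=T$ and $z=d/4$ is at least $25mT\theta^2/5184\ge4\ell$. That deviation therefore has probability at most $e^{-\ell}/8$ under either law. So under one of the two laws, $|\hat\tau_T-\bar\tau_T|\ge d/4$ with probability at least $e^{-\ell}/8$. The same then holds on some fixed instance. Finally,
\[
\frac d4\ge\frac{\theta\sqrt N\kappa(2m/N)}{144}\ge\frac{\kappa(4000R/T)}{204}\sqrt{\frac\ell R}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cslower}, claim (ii)]
Take $m=1/4$, so that $\|g\|_1\ge\sqrt N\kappa(0)/4$. For large $k$, let $\theta_k=8^{-k}$ and $d_k=d(\theta_k)$. Let $t_k$ be the largest $t$ with $2\theta_k^2NR_t\le\frac12\log k$. Then $R_{t_k}\sim(\log k)/(4N\theta_k^2)$ and $\log\log t_k\sim\log k$, so
\[
d_k\ge(1-o(1))\,\frac{\kappa(0)}{72}\sqrt{\frac{\log\log t_k}{R_{t_k}}}.
\]
Suppose the claim fails. Then there is $k_0$ such that $W_{t_k}\le d_k/4$ for all $k\ge k_0$.

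Since $\alpha>0$, the numbers $t_j\theta_j^2$ grow geometrically. By \eqref{eq:fluct} we can enlarge $k_0$ so that, for every $\theta$, with $\bP_\theta$-probability at least $3/4$, we have $|\bar\tau_{t_j}-\tau_0-d(\theta)|\le d_j/8$ for all $j\ge k_0$. Together with the coverage of the CS, this shows that with $\bP_{\theta_k}$-probability at least $1/2$,
\begin{equation}\label{eq:lil}
|\hat\tau_{t_j}-\tau_0-d_k|\le3d_j/8\qquad\text{for all }j\ge k_0 .
\end{equation}

Let $E_k$ be the event that $k$ is the first index $j\ge k_0$ with $\hat\tau_{t_j}-\tau_0\ge5d_j/8$. For $j<k$, \eqref{eq:sep} gives $d_k\le9d_j/40<d_j/4$. Thus \eqref{eq:lil} implies $E_k$, and $\bP_{\theta_k}(E_k)\ge1/2$. The event $E_k$ is determined by the first $t_k$ rounds. By \eqref{eq:kl} and data processing,
\[
\tfrac12\log\frac1{\bP_0(E_k)}-\log2\le\tfrac12\log k .
\]
So $\bP_0(E_k)\ge1/(4k)$ for all $k\ge k_0$. This is impossible, because the $E_k$ are disjoint.
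\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
The lower bound in \eqref{eq:main} follows from Theorem~\ref{thm:cslower}(i) with $\ell=1$. For the upper bound, choose \texttt{ALG} with worst-case regret at most $3R/4$. Take $\delta_t=R/(8T)$ and a set $Z$ attaining $\kappa(\delta_t)$. By Theorem~\ref{thm:alg}, the regret is at most $R$ and the mean squared error is at most $64\kappa_Z^2/R+20\lambda\|w\|_2^2/T$.

For \eqref{eq:closed}, let $|Z|\le4000NR/T\le Nb_{\min}/(2b_{\max})$. Since $\sum_i|B_i\cap Z|\le|Z|b_{\max}$,
\[
\sum_i\sqrt{|B_i\setminus Z|}\ge\sum_i\frac{b_i-|B_i\cap Z|}{\sqrt{b_i}}\ge\sum_i\sqrt{b_i}-\frac{|Z|b_{\max}}{\sqrt{b_{\min}}}\ge\frac12\sum_i\sqrt{b_i}.
\]
So both values of $\kappa$ in \eqref{eq:main} lie in $[\kappa(0)/2,\kappa(0)]$. Moreover,
$\|w\|_2\sqrt{\lambda/T}\le2\sqrt{b_{\min}/(NR)}\le\kappa(0)/\sqrt R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

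To \emph{shrink} $Q$ by a factor $\theta\in[0,1]$ means to replace it with $P+\theta(Q-P)$. This multiplies $\tau^k(Q)-\tau^k(P)$ by $\theta$. By convexity, it multiplies each $\KL(P_a\|Q_a)$ by at most $\theta$. In particular,
\begin{equation}\label{eq:scale}
\omega(R/10)\le10\,\omega(R).
\end{equation}

\subsection{Lower bound}

Fix a policy with worst-case regret at most $R$ and a feasible point of \eqref{eq:omega}. Write $d_k=|\tau^k(Q^k)-\tau^k(P)|$ and $d=\sum_k\phi_kd_k$. Let $n_a$ be the expected number of plays of $a$ when the schedules are i.i.d.\ from $P$. Then $\sum_an_a\Delta_P(a)\le R$. So the numbers $D_k=\sum_an_a\KL(P_a\|Q^k_a)$ satisfy $\sum_k\phi_kD_k\le2$, and some $k$ with $\phi_k>0$ has $d_k\ge d(1+D_k)/3$.

Shrink $Q^k$ by the factor $1/(1+D_k)$ to get $Q$. The laws of play under i.i.d.\ schedules from $P$ and from $Q$ have divergence at most $1$, and $|\tau^k(Q)-\tau^k(P)|\ge d/3$. The Bretagnolle--Huber inequality shows that the two laws have overlap at least $1/(2e)$. Hence
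\[
\E_P|\hat\tau^k_T-\tau^k(P)|+\E_Q|\hat\tau^k_T-\tau^k(Q)|\ge\frac d{6e}.
\]
Under either law, $\bar\tau^k_T$ has standard deviation at most $T^{-1/2}$. Since $12e<33$, the lower bound follows.

\subsection{The one-round game}

Write $H^2(p,p')=\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$. This is a jointly convex squared metric, and $H^2(p,p')\le\KL(p\|p')$. Bounding $\KL$ by $\chi^2$ gives
\begin{equation}\label{eq:hel}
\KL\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\sum_o\frac{(p(o)-p'(o))^2}{2(p(o)+p'(o))}\le H^2(p,p').
\end{equation}

Let $L=128\,T\omega(R)+\sqrt T$, and fix a strictly positive probability vector $v$ on $[J]$. A \emph{probe} is a super arm $a$ together with functions $h_k,g_k$ of the observation, for $k\in[J]$, such that $|h_k|\le1$, $g_k\ge1/2$ and $\sum_kv_kg_k\equiv1$. The function $Lh_k$ estimates $\tau^k$, and $g$ will update $v$.

\begin{lemma}\label{lem:game}
For every $\tilde a\in\A$ and $\mu\in[0,1/R]$ there is a distribution $q$ on probes such that, for all $k$ and $y\in\Y$,
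\begin{equation}\label{eq:game}
\Big|\E_qh_k-\frac{\tau^k(y)}L\Big|+\frac12\E_qh_k^2-\E_q\log g_k+\mu\big(r(\tilde a,y)-\E_qr(a,y)\big)\le\frac8T ,
\end{equation}
where $h_k$ and $g_k$ are evaluated at $O(a,y)$.
\end{lemma}

\begin{proof}
Let an adversary choose $(k,y,\sigma)$ with $\sigma=\pm1$. Give a probe the loss
\[
\sigma\big(h_k-\tau^k(y)/L\big)+\tfrac12h_k^2-\log g_k+\mu\big(r(\tilde a,y)-r(a,y)\big).
\]
The adversary has finitely many choices, the set of probes is compact, and the loss is continuous. By the minimax theorem, it suffices to answer each mixed strategy with a probe of expected loss at most $8/T$.

\emph{Step 1: a response for each super arm.}
Given a mixed strategy, let $\phi_k$ be the probability of $k$. Let $P^k$ be the law of $y$ given $k$, and let $s_k(y)=\E[\sigma\mid k,y]$. Choose these arbitrarily where they are undefined. Put
\[
P=\sum_k\phi_kP^k,\qquad \bar P=\sum_kv_kP^k,\qquad S=-\frac1L\sum_k\phi_k\E_{P^k}[s_k\tau^k].
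\]
For a super arm $a$, take
\[
h_k(o)=-\E_{P^k}[s_k\mid O(a,y)=o],\qquad g_k(o)=\frac12\Big(1+\frac{P^k_a(o)}{\bar P_a(o)}\Big),
\]
with $h_k=0$ and $g_k=1$ where these are undefined. Let $I^k_a=\E_{P^k}h_k^2$, so that $\E_{P^k}[s_kh_k]=-I_a^k$. Since $g_k\ge\sqrt{P_a^k/\bar P_a}$, we have $\E_{P^k}\log g_k\ge\frac12H^2(P^k_a,\bar P_a)$. The expected loss of this probe is therefore at most $S-\mathcal I_a+\Delta_P(a)/R$, where
\[
\mathcal I_a=\tfrac12\sum_k\phi_k\big(I^k_a+H^2(P^k_a,\bar P_a)\big).
\]
Suppose, for a contradiction, that all these probes fail. Then
\begin{equation}\label{eq:fail}
\mathcal I_a<S-\frac8T+\frac{\Delta_P(a)}R\qquad\text{for all }a .
\end{equation}
Let $\bar s_k=\E_{P^k}s_k$. By Jensen's inequality, $\bar s_k^2\le I_a^k$. Applying \eqref{eq:fail} to a super arm with $\Delta_P(a)=0$ gives $S>8/T$ and $\sum_k\phi_k|\bar s_k|\le\sqrt{2S}$.

\emph{Step 2: alternatives with a large effect.}
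Let $s'_k=s_k-\bar s_k\in[-2,2]$. Then $P^{k,\pm}=(1\pm s_k'/2)P^k$ are probability distributions. The values of $\tau^k$ at the two distributions $\frac12(P+P^{k,\pm})$ differ by $\frac12|\E_{P^k}[s_k'\tau^k]|$. So one of them, which we call $Q^k$, satisfies $|\tau^k(Q^k)-\tau^k(P)|\ge\frac14|\E_{P^k}[s'_k\tau^k]|$. Since $|\tau^k|\le1$ and $L^2S\ge8$,
\begin{equation}\label{eq:gap}
\sum_k\phi_k|\tau^k(Q^k)-\tau^k(P)|\ge\frac{LS-\sqrt{2S}}4\ge\frac{LS}8 .
\end{equation}

\emph{Step 3: these alternatives are hard to detect.}
The density of $P^{k,\pm}_a$ with respect to $P_a^k$ is $1\pm\frac12\E_{P^k}[s'_k\mid O(a,y)]$. Since $(\sqrt{1+x}-1)^2\le x^2$, we get $H^2(P^k_a,P^{k,\pm}_a)\le I^k_a/4$. By \eqref{eq:hel} and the triangle inequality,
\[
\KL(P_a\|Q^k_a)\le2H^2(P_a,P^k_a)+I^k_a/2 .
\]
Convexity gives $H^2(P_a,\bar P_a)\le\sum_k\phi_kH^2(P_a^k,\bar P_a)$. With the triangle inequality, this yields $\sum_k\phi_kH^2(P_a,P^k_a)\le4\sum_k\phi_kH^2(P^k_a,\bar P_a)$. Therefore
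\[
\sum_k\phi_k\KL(P_a\|Q^k_a)\le16\,\mathcal I_a\le16\Big(S+\frac{\Delta_P(a)}R\Big).
\]
Shrink every $Q^k$ by the factor $1/(16TS)<1/128$. The result is feasible in \eqref{eq:omega}. By \eqref{eq:gap}, its value is at least $L/(128T)>\omega(R)$, a contradiction.
\end{proof}

\subsection{Upper bound}

Let $R\ge\sqrt T$. We construct a policy with regret at most $2R^\star+5R$ and error at most $2\Lambda L/T$, where $\Lambda=9+2\log J$. Applying this with $R/10$ in place of $R$ and using \eqref{eq:scale} proves the theorem.

\paragraph{The base policy.}
The game is finite, so some policy \texttt{ALG} has worst-case regret $R^\star$ at horizon $T$. Its regret at every horizon $n\le T$ is also at most $R^\star$. To see this, extend $y_1,\dots,y_n$ by i.i.d.\ draws from their empirical distribution. The best super arm for the prefix is optimal in $\A$ for that distribution, so the later rounds add nonnegative expected regret against it. Constant instances show that $R^\star\ge0$.

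\paragraph{The policy.}
Start with $\mu_1=0$ and $v_1$ uniform. In round $t$, draw $\tilde A_t$ from the current action distribution of \texttt{ALG}. Let $q_t$ be given by Lemma~\ref{lem:game} for $(\tilde A_t,\mu_t,v_t)$. Toss a fair coin, and let $r_t$ denote the reward observed.
\begin{itemize}
\item On heads, play $\tilde A_t$ and advance \texttt{ALG} with the feedback. Set $X_t^k=0$, $v_{t+1}=v_t$ and $\hat x_t=2r_t-1$.
\item On tails, play a probe drawn from $q_t$ and leave \texttt{ALG} unchanged. Set $X_t^k=2h_k$, $v_{t+1,k}=v_{t,k}\,g_k$ and $\hat x_t=1-2r_t$.
\end{itemize}
Let $\mu_{t+1}$ be the projection of $\mu_t+\hat x_t/(R\sqrt T)$ onto $[0,1/R]$. The estimates are $\hat\tau^k_T=\frac LT\sum_tX^k_t$.

Given the past and $\tilde A_t$, the mean of $\hat x_t\in[-1,1]$ is $x_t=r(\tilde A_t,y_t)-\E_{q_t}r(a,y_t)$. Projected gradient ascent with step $\eta$ on an interval of length $1/R$ has regret at most $1/(2\eta R^2)+\eta T/2$. With our step size, this gives
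\begin{equation}\label{eq:ogd}
\E\sum_t(\mu-\mu_t)x_t\le\sqrt T/R\le1\qquad\text{for every }\mu\in[0,1/R].
\end{equation}

\paragraph{Regret.}
Average \eqref{eq:game} over $k$ with weights $v_{t,k}$. By concavity $\sum_kv_{t,k}\log g_k\le0$, so $\mu_tx_t\le8/T$. Taking $\mu=1/R$ in \eqref{eq:ogd} then gives $\E\sum_tx_t\le9R$.

Given all the coins, \texttt{ALG} runs on a fixed subsequence of the instance. The coin of round $t$ is independent of $\tilde A_t$. Hence $\E\sum_t(r(u,y_t)-r(\tilde A_t,y_t))\le2R^\star$ for every $u\in\A$. The conditional expected reward in round $t$ is $r(\tilde A_t,y_t)-x_t/2$. So the regret is at most $2R^\star+5R$.

\paragraph{Error.}
Fix $k$. Given the past and $\tilde A_t$, the mean of $\log(v_{t+1,k}/v_{t,k})$ is $\frac12\E_{q_t}\log g_k$. Since $v_{T+1,k}\le1$, we get $\E\sum_t\E_{q_t}\log g_k\le2\log J$. Summing \eqref{eq:game} over $t$ and using \eqref{eq:ogd} with $\mu=0$ gives
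\[
\E\sum_t\Big(\Big|\E_{q_t}h_k-\frac{\tau^k(y_t)}L\Big|+\frac12\E_{q_t}h_k^2\Big)\le\Lambda .
\]
The conditional mean of $X_t^k$ is $\E_{q_t}h_k$, and its conditional second moment is $2\E_{q_t}h_k^2$. So the martingale $\sum_t(X^k_t-\E_{q_t}h_k)$ has second moment at most $4\Lambda$. It follows that
\[
\E|\hat\tau^k_T-\bar\tau^k_T|\le\frac LT\big(\Lambda+2\sqrt\Lambda\big)\le\frac{2\Lambda L}T .
\]
This completes the proof of Theorem~\ref{thm:general}.\qed

\section{Proof of Theorem~\ref{thm:spatial}}

Constants in this section depend on $\gamma$ and $D$. Let $h=\min\{n,\lceil(NR)^{1/(2\gamma+D)}\rceil\}$ and $\epsilon=\sqrt{h^D/(NR)}$. Since $N=n^D$, the number $\epsilon$ has the order claimed in the theorem. We always have $\epsilon\le Ch^{-\gamma}$, and $h^{-\gamma}\le\epsilon$ when $h<n$.

\paragraph{Upper bound.}
Run \texttt{Overwrite-CS} with $N_i$ equal to the ball of radius $h$ around $i$. Use the default choice for the global effect, $Z=\emptyset$, a constant rate $\delta$, and a base policy with regret at most $3R/4$. Overwriting cannot decrease $d_i(a,a')$, so it preserves the model and \eqref{eq:wrap} holds.

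Since $\gamma>D$, there is $C_1$ with $\sum_z(1+\|z-j\|_\infty)^{-\gamma}\le C_1$ for every $j$. So changing one treatment changes the reward by at most $C_1/N$. The expected number of overwritten treatments is at most $\sum_ip_{t,i}b_i\le\delta N$. With $\delta=R/(4C_1T)$, the regret is at most $R$.

Let $X_t^\circ$ be \eqref{eq:est} with each observed outcome replaced by $y_{t,i}(\mathbf1)$ or $y_{t,i}(\mathbf0)$, according to the proposed exposure. Lemma~\ref{lem:round} applies to $X_t^\circ$. Since $b_{\max}\le(5h)^D$ and $R\le T$, the average of the $X_t^\circ$ has root mean squared error at most $C\epsilon$. Finally, $X_t=X_t^\circ$ if $h=n$, and $\E|X_t-X^\circ_t|\le2h^{-\gamma}\le2\epsilon$ otherwise.

\paragraph{Lower bound.}
Partition the grid into boxes with side lengths in $[h,2h)$, and let $\Box(i)$ be the box containing $i$. Draw independent standard Gaussians $\xi_{t,\Box}$, and set
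\[
y_{t,i}(a)=\tfrac12\ind\{a_i=0\}+\tfrac14\Phi\big(\xi_{t,\Box(i)}+\vartheta\,\ind\{a_{\Box(i)}=\mathbf1\}\big),
\]
where $\vartheta\in\{0,\theta\}$ and $\theta=\min\{(2h)^{-\gamma},\epsilon/\sqrt{50}\}\ge c\epsilon$. These schedules lie in $\Y$. Indeed, if $a_i=a_i'$, then the outcomes differ by at most $\theta$, and they differ only if $1+d_i(a,a')\le2h$.

Under $\vartheta=0$, each fully treated box costs at least $h^D/(2N)$ in regret against $\mathbf0$. The expected total number of such boxes is therefore at most $2NR/h^D$. So the laws of play satisfy $\KL(\bP_0\|\bP_\theta)\le\theta^2NR/h^D\le1/50$. By Pinsker's inequality, they are within $1/10$ in total variation.

Let $\Xi=\bar\tau_T+1/2$. Under $\vartheta=0$ we have $\Xi=0$. Under $\vartheta=\theta$ we have $0\le\Xi\le\theta/10$ and $\E\,\Xi=\frac14(\Phi(\theta/\sqrt2)-\frac12)\ge\theta/17$, so $\bP_\theta(\Xi\ge\theta/40)\ge1/3$.

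Let $E=\{\hat\tau_T+1/2\ge\theta/80\}$. If $\bP_0(E)\ge1/10$, the error under $\bP_0$ is at least $\theta/80$ with probability at least $1/10$. Otherwise $\bP_\theta(E)\le1/5$, and the error under $\bP_\theta$ is at least $\theta/80$ with probability at least $1/3-1/5>1/10$. In both cases some instance has expected error at least $\theta/800$.\qed

\end{document}
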